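# The cost of an exact penalty in parallel machine scheduling with rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of $n$ jobs on $m$ identical machines when jobs may be rejected at a penalty. The heuristic of Ou, Zhong and Wang (2015) loses a factor of 1.5 in the makespan and another in the penalty. We ask how far the first factor can be lowered when the second is lowered to 1. Under the Exponential Time Hypothesis (ETH), a makespan factor of $1+\epsilon$ then requires time $2^{\Omega(1/\epsilon)}$. An algorithm matches this exponent when no job is shorter than a constant fraction of the makespan bound, and comes within a factor $\log(1/\epsilon)$ of it in general. For integer processing times, the minimum $Z^*$ of makespan plus penalty can be found in time $2^{O(Z^*)}$ times a polynomial, and this exponent is optimal under ETH. The proofs show that penalties can store arbitrary tables of exponential size. This also gives two lower bounds that fail without rejection: there is no polynomial kernel in the makespan bound unless NP $\subseteq$ coNP/poly, and, unconditionally, a streaming algorithm for the minimum penalty needs exponentially many passes or exponential memory.

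*Keywords:* Scheduling; Rejection; Lower bound; Approximation scheme

## 1. Introduction

A manufacturer that cannot complete all of its orders must reject or outsource some of them. The two resulting costs are not always equally negotiable. A small amount of overtime may be acceptable, while the outsourcing budget may be fixed. It is therefore useful to know how much computation is needed to keep the penalty optimal when the makespan is allowed some slack.

Bartal, Leonardi, Marchetti-Spaccamela, Sgall, and Stougie (2000) introduced the problem $P|rej|C_{\max}+\sum w_j$. They gave a heuristic with worst-case bound $2-\frac1m$ and an approximation scheme. Ou, Zhong, and Wang (2015) obtained the bound $1.5+\epsilon$ in $O(n\log n+n/\epsilon)$ time. For the right guess $\hat C$ of the optimal makespan, their heuristic selects jobs that fit within $1.5\hat C$, and the remaining jobs cost at most 1.5 times the penalty of the optimal solution. Liu and Lu (2020) obtained the bound $\frac32-\frac1{2m}$, and Kones and Levin (2019) gave an efficient approximation scheme. Li, Li, Zhang, and Chen (2015) gave an approximation scheme for the makespan under a hard penalty budget.

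The known lower bounds on the dependence on $\epsilon$ are inherited from $P||C_{\max}$ and do not use penalties. Chen, Jansen, and Zhang (2014) excluded the exponent $(1/\epsilon)^{1-\gamma}$ for every $\gamma>0$ under ETH. Jansen (2026) attained the exponent $O(\epsilon^{-1}\log\epsilon^{-1})$ for $P||C_{\max}$, and noted that this lower bound does not exclude even $O(\epsilon^{-1}/\log\epsilon^{-1})$. For integer data and makespan bound $T$, the multiple knapsack algorithm of Jansen, Ohnesorge, and Schumacher (2026) finds the minimum penalty in time $2^{O(T\log T)}$ times a polynomial. Knop and Koutecký (2022) gave a polynomial kernel for $P||C_{\max}$ in the largest processing time. Heeger, Hermelin, Mnich, and Shabtay (2024) excluded one for the knapsack problem in the number of distinct sizes, a parameter that allows the sizes themselves to be large.

The problem is defined as follows. There are $m$ identical machines and a set $J$ of $n>m$ jobs. Job $J_j$ has processing time $p_j>0$ and penalty $w_j>0$. A solution rejects some jobs and assigns the others to machines without preemption. Let $W(T)$ be the least total penalty of a solution with makespan at most $T$. The optimal value of $P|rej|C_{\max}+\sum w_j$ is
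$$Z^*=\min_T\{T+W(T)\}.$$
A *$(1+\epsilon,1)$-algorithm* receives $T$ and returns a solution with makespan at most $(1+\epsilon)T$ and penalty at most $W(T)$. Running it on the $O(1/\epsilon)$ guesses of Ou et al. gives the worst-case bound $1+O(\epsilon)$. Data are positive integers unless stated otherwise, and logarithms are binary.

In this paper we show that, under ETH, no $(1+\epsilon,1)$-algorithm runs in time $2^{\delta/\epsilon}n^{O(1)}$, for an absolute constant $\delta>0$. Hence polynomial time cannot give a makespan factor of $1+o(1/\log n)$. Conversely, for polynomially bounded data, $O(n\log n)$ time suffices for the factor $1+O(\log\log n/\log n)$, and for $1+O(1/\log n)$ if all $p_j=\Omega(T)$. Under ETH we also determine the exponent of the exact problem up to a constant factor. Finally, we prove kernel and streaming lower bounds that separate the problem from $P||C_{\max}$.

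Our lower bounds concern exact solutions and solutions with an optimal penalty. They give no new lower bound for approximating the sum $Z^*$ within a ratio $1+\epsilon$, since that guarantee tolerates a relative error of $\epsilon$ in the penalty.

## 2. Construction

A *table system* has $V$ variables with values in $\{0,\ldots,2^\beta-1\}$ and a list of constraints. Each constraint has a scope of between 1 and $r$ variables and an arbitrary table of allowed tuples. Let $L$ be the total length of the scopes. We assume that every variable occurs, so $V\le L$. Let $\nu$ be the least number of constraints violated by an assignment. We will convert such a system into a scheduling instance in which $W(T)$ determines $\nu$, and $T$ is only $O(L(L+\beta))$.

The main idea is the following. Among jobs of equal length, the cheapest are rejected first, so their penalty is a convex function of the number $y$ accepted. For any $g$ with values in $\{0,1\}$, the function $y^2+g(y)$ is convex on the integers. One class of jobs can therefore store any table $g$, provided that the term $y^2$ can be cancelled. We cancel it with further convex costs, using only a constant number of job lengths for each *bit* of $y$. Arbitrary sets have been encoded by convexity before, for example in the chord construction of Ari and Hildebrand (2026) for integer quadratic programs. The difficulty here is that no concave cost is available.

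We use an intermediate problem. A *grid program* has integer variables $x_e\in\{0,\ldots,U\}$ and inequalities
$$\sum_e c_{\rho e}x_e\le b_\rho,\qquad c_{\rho e}\in\{0,\pm1,\pm2\},\quad b_\rho\in\{0,1\}.$$
It minimizes $f(x)=\sum_e f_e(x_e)$, where each $f_e$ is integer-valued and has nondecreasing differences. The variables and inequalities are called *objects*. Each object lies in a cell of $\{1,\ldots,a\}\times\{1,\ldots,b\}$, with at most 20 objects per cell. An inequality involves only variables in its own cell and the eight surrounding cells. The point $x=0$ is always feasible. We denote the optimal value by $\mathrm{OPT}$, and fix an integer $\Phi\ge\sum_e\max|f_e|$.

### 2.1. From grid programs to scheduling

Each variable $e$ has two *patterns*, which are multisets of objects:

- $e^+$ contains $e$ once, and $c_{\rho e}$ copies of each inequality $\rho$ with $c_{\rho e}>0$.
- $e^-$ contains $e$ once, and $-c_{\rho e}$ copies of each inequality $\rho$ with $c_{\rho e}<0$.

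A pattern has at most $h=361$ elements. Give each object $o$ a color $\chi(o)\in\{0,\ldots,179\}$ that records its two coordinates modulo 3 and its number within its cell. Put
$$H=2h,\qquad G=H^{180},\qquad B=GH^2ab,\qquad T=8hB+1 .$$
For an object $o$ in cell $(i,j)$, define
$$s(o)=2\left(H^{\chi(o)}+Gi+GHaj+B\right),\qquad \psi(o)=i^2+j^2 .$$
Then $2B<s(o)<4B$. We extend $s$ and $\psi$ additively to multisets.

The number of machines $m$ is $U$ times the number of variables. The jobs are as follows.

- Each variable $e$ gives $U$ jobs of length $s(e)$.
- Each inequality $\rho$ gives $b_\rho+U\sum_e\max\{0,-c_{\rho e}\}$ jobs of length $s(\rho)$.
- Each pattern $\pi$ gives $U$ *closing jobs* of length $T-s(\pi)$.

A job of object $o$ has $\psi$-value $\psi(o)$, and a closing job of $\pi$ has $\psi$-value $-\psi(\pi)$. With $\Lambda=h(a^2+b^2)+1$, define the *value* of a job by $\omega_j=\Lambda p_j-\psi_j$. This is a positive integer.

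Call a machine *perfect* if it processes exactly the jobs of one pattern and one closing job of that pattern. The next lemma combines positional notation with a convexity argument in the manner of Behrend (1946).

**Lemma 1.** *The jobs on a machine with load at most $T$ have total value at most $\Lambda T$. Equality holds if and only if the machine is perfect.*

**Proof.** A perfect machine has value $\Lambda T$. Since $s(\pi)<4hB$, closing jobs are longer than $T/2$, and a machine has at most one. If the load is at most $T-1$, the value is thus at most $\Lambda(T-1)+h(a^2+b^2)=\Lambda T-1$.

Suppose that the load is $T$. Since $T$ is odd and every $s(o)$ is even, the machine has a closing job, say of a pattern $\pi$ of the variable $e$. Its other jobs form a multiset $\pi'$ with $s(\pi')=s(\pi)<4hB$. Hence $\pi'$ has fewer than $H$ elements. The value of the machine is $\Lambda T-(\psi(\pi')-\psi(\pi))$.

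For a multiset of fewer than $H$ objects, $s/2$ modulo $G$ determines the number of objects of each color. Also $\sum i<Ha$, so $s/2$ then determines $\sum i$ and $\sum j$. We can therefore match the elements of $\pi$ and $\pi'$ by color. The $k$th pair lies in cells $\xi_k$ and $\xi_k+\Delta_k$, where $\Delta_k\in(3\mathbb Z)^2$ and $\sum_k\Delta_k=0$. If $\xi$ is the cell of $e$, then
$$\psi(\pi')-\psi(\pi)=\sum_k\left(\|\Delta_k\|^2+2\langle \xi_k-\xi,\Delta_k\rangle\right).$$
Each coordinate of $\xi_k-\xi$ lies in $\{-1,0,1\}$. A nonzero coordinate $t$ of $\Delta_k$ therefore contributes at least $|t|(|t|-2)>0$. So the sum is positive unless every $\Delta_k=0$. In that case $\pi'=\pi$, because cell and color identify an object. $\square$

We now set the penalties. Let $Q=2\Phi+1$. For $t=1,\ldots,U$, the $t$th closing job of $e^+$ has penalty
$$Q\omega_j-\big(f_e(t)-f_e(t-1)\big).$$
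Every other job has penalty $Q\omega_j$. All penalties are positive integers. Define
$$W_0=Q\Big(\sum_{J_j\in J}\omega_j-m\Lambda T\Big)-\sum_ef_e(U).$$

**Lemma 2.** $W(T)=W_0+\mathrm{OPT}$.

**Proof.** Consider a solution with makespan at most $T$. Let $x_e$ be the number of accepted closing jobs of $e^+$, and write the total accepted value as $m\Lambda T-E$. By Lemma 1, $E$ is a nonnegative integer.

By convexity, the differences $f_e(t)-f_e(t-1)$ over the rejected closing jobs of $e^+$ sum to at most $f_e(U)-f_e(x_e)$. Equality holds if the first $x_e$ are accepted. Hence the total penalty is at least
$$W_0+QE+f(x).\tag{1}$$
If $E\ge1$, this exceeds $W_0+\Phi\ge W_0+\mathrm{OPT}$.

If $E=0$, all machines are perfect. Each uses one of the $m$ jobs that belong to variables, so all these jobs are used. Thus $x_e$ machines follow $e^+$ and $U-x_e$ follow $e^-$. The number of accepted jobs of inequality $\rho$ is then
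$$\sum_ec_{\rho e}x_e+U\sum_e\max\{0,-c_{\rho e}\}.\tag{2}$$
Comparing (2) with the number available shows that $x$ is feasible. So (1) is again at least $W_0+\mathrm{OPT}$.

Conversely, let $x$ be optimal. Use $x_e$ perfect machines for $e^+$, with its first $x_e$ closing jobs, and $U-x_e$ perfect machines for $e^-$. By (2), there are enough jobs. The penalty is $W_0+f(x)$. $\square$

### 2.2. From tables to grid programs

The term $y^2$ is cancelled by the following identity, an unbalanced form of Karatsuba's squaring formula.

**Lemma 3.** *Let $v_1,\ldots,v_k\in\{0,1\}$, $y_0=0$, and $y_\tau=2y_{\tau-1}+v_\tau$. Then*
$$y_k^2+\sum_{\tau=1}^k6^{k-\tau}\left(2(y_{\tau-1}-v_\tau)^2-3v_\tau\right)=0 .$$

**Proof.** We have $(2u+v)^2=6u^2+3v^2-2(u-v)^2$ and $v_\tau^2=v_\tau$. Hence $y_\tau^2-6y_{\tau-1}^2=3v_\tau-2(y_{\tau-1}-v_\tau)^2$. Multiply by $6^{k-\tau}$ and sum over $\tau$. $\square$

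Given a table system, let $U=2^{r\beta}$, $a=L$ and $b=\beta+V$. The columns correspond to the positions in the scopes, listed constraint by constraint. Below, every equation stands for two inequalities.

*Rows $1,\ldots,\beta$.* Cell $(i,j)$ has variables $v,u,y,y',d,z$, which satisfy
$$v_{ij}\le1,\qquad y_{ij}=2u_{ij}+v_{ij},\qquad d_{ij}\ge u_{ij}-v_{ij},\qquad d_{ij}\ge v_{ij}-u_{ij},$$
$$z_{ij}=2z_{i,j-1}+v_{ij},\qquad y'_{ij}=y'_{i,j+1}\ \ (j<\beta),\qquad y'_{i\beta}=y_{i\beta},$$
where $z_{i0}$ means 0. For $j>1$ we require $u_{ij}=y_{i,j-1}$. We require $u_{i1}=y'_{i-1,1}$ if column $i-1$ belongs to the same constraint as column $i$, and $u_{i1}=0$ otherwise.

Thus $z_{i\beta}$ is the number whose binary digits are $v_{i1},\ldots,v_{i\beta}$. The variables $y$ are the successive prefixes of the string obtained by concatenating the columns of one constraint.

*Rows $\beta+1,\ldots,\beta+V$.* Cell $(i,j)$ has variables $z,z'$. We require $z_{ij}=z_{i,j-1}$, and $z'_{ij}=z'_{i-1,j}$ if $i>1$. If column $i$ is an occurrence of the variable numbered $j-\beta$, we also require $z_{ij}=z'_{ij}$. These equations say exactly that all occurrences of a variable have the same value. No cell has more than 17 objects.

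*Costs.* Consider a constraint, and number its cells in rows $1,\ldots,\beta$ by $\tau=1,\ldots,k$, column by column. Here $k\le r\beta$. Let $g(y)=0$ if $y<2^k$ and the $k$-bit expansion of $y$ spells an allowed tuple. Let $g(y)=1$ otherwise. The costs of $d_\tau$, $v_\tau$ and $y_k$ are, respectively,
$$2\cdot6^{k-\tau}d_\tau^2,\qquad -3\cdot 6^{k-\tau}v_\tau,\qquad y_k^2+g(y_k).\tag{3}$$
All other costs are zero. The last function in (3) is convex, since its second difference is $2+g(y+1)-2g(y)+g(y-1)\ge0$.

**Theorem 1.** *From a table system one can construct, in time polynomial in $L$ and $2^{r\beta}$, a scheduling instance and integers $T,W_0$ such that:*

*(i) $W(T)=W_0+\nu$;*

*(ii) $T=\Theta(L(V+\beta))$, $n=\Theta(T2^{r\beta})$, $T/1445\le p_j\le T$, and $w_j\le n^{O(1)}$;*

*(iii) each table affects only the penalties of its own group of jobs, and does not affect $m$, $T$ or $W_0$.*

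**Proof.** A feasible point of the grid program defines an assignment of the table system and has $d_\tau\ge|y_{\tau-1}-v_\tau|$. By Lemma 3, the costs (3) of a constraint sum to at least $g(y_k)$. Conversely, every assignment gives a feasible point with $d_\tau=|y_{\tau-1}-v_\tau|$ and all values at most $U$. For this point the sum equals $g(y_k)$. Hence $\mathrm{OPT}=\nu$, and Lemma 2 gives (i).

Since $6^{r\beta}\le U^3$, we may take $\Phi=18abU^5$. We have $T=\Theta(ab)$, $n=\Theta(abU)$ and $p_j>2B\ge T/(4h+1)$. The penalties are $O(\Phi\Lambda T)$. This gives (ii).

A table enters only through its function $g$, and $g(U)=1$ for every table. This gives (iii). $\square$

## 3. Lower bounds

We use the following published results.

1. ETH implies that, for some $\sigma>0$, satisfiability cannot be decided in time $O(2^{\sigma N})$ for formulas with at most $N$ variables and $N$ clauses, with at most three literals per clause and three occurrences per variable. This follows from the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001) and the usual duplication of variables.
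2. Finding a clique of size $k$ is W[1]-hard in $k$ (Downey & Fellows, 1995).
3. Suppose that $t$ instances of an NP-hard problem, each of size $s$, can be combined in polynomial time into one instance of a parameterized problem that expresses their disjunction and has parameter $(s+\log t)^{O(1)}$. Then the latter problem has no polynomial kernel unless NP $\subseteq$ coNP/poly (Bodlaender, Jansen, & Kratsch, 2014).
4. Two parties who hold subsets of an $N$-element set must exchange $\Omega(N)$ bits to decide, with error probability at most $1/3$, whether the subsets intersect (Kalyanasundaram & Schnitger, 1992).

**Theorem 2.** *The following hold even for instances with $T/1445\le p_j\le T$ and $w_j\le n^{O(1)}$.*

*(a) Under ETH, there is $\delta>0$ such that $W(T)$ cannot be computed in time $2^{\delta T}n^{O(1)}$.*

*(b) Unless FPT = W[1], $W(T)$ cannot be computed in time $2^{T/\varphi(T)}n^{O(1)}$ for any computable, nondecreasing, unbounded $\varphi\ge1$.*

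*(c) Unless NP $\subseteq$ coNP/poly, deciding whether $W(T)\le W$ has no polynomial kernel in $T$.*

*(d) Suppose that a randomized algorithm reads the job list in $P$ passes, uses $S$ bits of memory, and reports $W(T)$ with probability at least $2/3$. On a family of instances with $T=\Theta(\log n)$, it has $PS=\Omega(n/\log n)=2^{\Omega(T)}$.*

**Proof.** (a) Take a formula as in item 1, and put $K=\lceil N^{1/8}\rceil$ and $\beta=\lceil N^{1/2}\rceil$. Divide the clauses into at most $K$ groups of at most $\lceil N/K\rceil$ clauses. The *signature* of a Boolean variable is the set of groups in which it occurs. There are at most $K^3$ signatures.

Divide the variables of each signature into packets of $\beta$ variables, padding at most one incomplete packet. The packets are the variables of a table system. Each group of clauses becomes one constraint on the packets whose signature contains that group. Then
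$$L\le3(N/\beta+K^3)=O(N^{1/2}),\qquad r\beta\le3\lceil N/K\rceil+K^3\beta=O(N^{7/8}).$$
The tables can be listed in time $2^{O(N^{7/8})}$. Theorem 1 gives an instance with $n=2^{O(N^{7/8})}$ and $T\le c_0N$, for an absolute constant $c_0$. The formula is satisfiable exactly when $W(T)=W_0$. Any $\delta<\sigma/c_0$ proves the claim.

(b) Given a graph with $N\ge2$ vertices and $k\ge2$, use $k$ variables with $\beta=\lceil\log N\rceil$. For each pair of variables, add a constraint that allows exactly the pairs of adjacent vertices. Then $\nu=0$ exactly when there is a $k$-clique. Theorem 1 gives $T\le c_1k^4\beta$, for a constant $c_1$, and $n=O(k^4\beta N^2)$.

Compute $T_k$ with $\varphi(T_k)\ge c_1k^4$. Then $T/\varphi(T)\le\max\{T_k,\beta\}$. The assumed algorithm would therefore solve the clique problem in time $2^{T_k}(kN)^{O(1)}$.

(c) Take $t$ clique instances, each with $s$ vertices and the same $k\le s$. Their disjoint union has a $k$-clique exactly when one of them does. The reduction in (b) takes polynomial time and gives $T=O(s^4\log(ts))$. Item 3 applies.

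(d) Let two parties hold $X,Y\subseteq\{0,\ldots,2^\beta-1\}$. Use one variable and two unary constraints, with tables $X$ and $Y$. Then $T=\Theta(\beta)$ and $n=\Theta(\beta2^\beta)$, and $W(T)=W_0$ exactly when $X\cap Y\ne\emptyset$.

By Theorem 1(iii), the first party can generate the jobs that depend on $X$, and the second can generate all the others. They simulate the algorithm by exchanging its memory twice per pass. Item 4 gives $PS=\Omega(2^\beta)$. $\square$

Parts (c) and (d) are false without rejection. An instance of $P||C_{\max}$ with bound $T$ is described by $m$ and the number of jobs of each length. This takes one pass and $O(T\log n)$ bits. If $\log n<T$, the description has $O(T^2)$ bits. Otherwise, Theorem 3 below solves the instance in polynomial time.

Part (d) also depends on the penalty being exact. Counting jobs by length and by penalty, rounded to a power of $1+\epsilon$, determines $W(T)$ within a factor $1+\epsilon$. On our instances this takes one pass and $(T\epsilon^{-1}\log n)^{O(1)}$ bits.

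**Corollary 1.** *Assume ETH, and let $\delta$ be as in Theorem 2(a). No $(1+\epsilon,1)$-algorithm runs in time $2^{\delta/\epsilon}n^{O(1)}$. For every $c\ge1$, no algorithm running in time $O(n^c)$ has makespan factor $1+\delta/(c\log n)$ and penalty at most $W(T)$. Both statements hold even if all $p_j\ge T/1445$ and the data are polynomially bounded.*

**Proof.** If $\epsilon<1/T$, an integer makespan of at most $(1+\epsilon)T$ is at most $T$. The algorithm therefore computes $W(T)$. Taking $\epsilon=1/(T+1)$ proves the first statement.

For the second, take the instance from the proof of Theorem 2(a), with $N$ large. Add jobs of length $T+1$ and penalty 1 until $n=\lfloor2^{\delta c_0N/c}\rfloor+1$. Then $\delta/(c\log n)<1/T$, so the added jobs must be rejected and the algorithm decides the formula. It does so in time $O(2^{\delta c_0N})$, a contradiction. $\square$

The same argument transfers parts (b) and (d) to $(1+\epsilon,1)$-algorithms, where in (d) the algorithm must report the penalty of its solution. Parts (a) and (b) also apply to approximation schemes for the makespan under a hard penalty budget, by taking the budget $W_0$. Since $W(T)\le n^{O(1)}$ on our instances, Corollary 1 remains true for a penalty factor of $1+n^{-c_2}$, where $c_2$ is an absolute constant.

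## 4. Algorithm

We now show that these bounds are close to the truth. Let $\lambda$ bound $\log n$ and the bit length of every input number. Running times count arithmetic operations. Jobs longer than $T$ are rejected at the outset, and $p_{\min}$ denotes the shortest remaining length.

We use a one-cut model in the style of Dyckhoff (1981). Let $\mathcal L$ be a set of $D$ lengths. Start with $m$ pieces of the largest length $\ell_{\max}$. An operation either discards a piece, or replaces a piece of length $\ell$ by two pieces of lengths $\ell',\ell''\in\mathcal L$ with $\ell'+\ell''\le\ell$.

Let $y^0$ be the initial vector of piece counts. Let $A$ have one column per type of operation, recording the change in the counts. Every column has $\ell_1$-norm at most 3. The obtainable vectors are exactly the nonnegative vectors $y^0+Ax$ with $x\ge0$ integer, because the operations can be performed in decreasing order of $\ell$. Each such $x$ has $\|x\|_1\le R:=2m\ell_{\max}/\ell_{\min}$.

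Let $Y$ be the set of obtainable vectors in a box $\prod_\ell[0,n_\ell]$. It contains 0. Let $f(y)=\sum_\ell f_\ell(y_\ell)$, with every $f_\ell$ convex.

**Lemma 4.** *Suppose that $R$, the $n_\ell$ and the rational values of $f$ and the $f_\ell$ have $(\lambda D)^{O(1)}$ bits, and that these values can be computed in $(\lambda D)^{O(1)}$ time. Then $f$ can be minimized over $Y$ in time $2^{O(D)}\lambda^{O(1)}$.*

Step 1 of the proof uses the argument of Eisenbrand and Shmonin (2006), and Step 2 is the method of Jansen and Rohwedder (2023). Fixing residues to recover convexity also appears in Dadush, Eisenbrand, and Rothvoss (2023) and Ligthart (2026).

**Proof.** *Step 1: residue classes.* Write $y\in Y$ as $y^0+A\rho+2Az$, with $z\ge0$ integer, $\rho$ binary, and $k=\|\rho\|_1$ as small as possible.

The $2^k$ subset sums of the columns selected by $\rho$ are distinct. Otherwise two disjoint subsets, not both empty, would have the same sum. We could then remove both from $\rho$ and add one of them to $z$. These sums have $\ell_1$-norm at most $3k$, so $2^k\le2^D\binom{3k+D}{D}$. This gives $k<7D$.

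The sums $c$ of at most $7D$ columns have $\ell_1$-norm at most $21D$. There are $2^{O(D)}$ of them, and we can list them by adding one column at a time. Let $Y_c$ consist of the points $y^0+c+2Az$ in the box, with $z\ge0$ integer. These sets cover $Y$, and the midpoint of any two points of $Y_c$ lies in $Y$.

*Step 2: linear objectives.* Consider minimizing a linear function over the part of $Y_c$ in a sub-box. With slack variables, this is an integer program $A'x=b'$, $x\ge0$, with $2D$ rows and column $\ell_1$-norms at most 6. Its solutions have $\ell_1$-norm at most $R+\sum n_\ell$. Add a zero column, so that a solution is a multiset of exactly $2^t$ columns with $t=(\lambda D)^{O(1)}$.

By Beck and Fiala (1981), vectors of $\ell_1$-norm at most $\kappa$ can be given signs so that their sum has $\ell_\infty$-norm at most $2\kappa$. Pair the columns and apply this to the differences. The multiset splits into halves of equal size whose sums are within 12 of half the total in every coordinate. Repeating this, every part at depth $i$ has a sum within 24 of $b'/2^i$. Dynamic programming over these at most $49^{2D}$ sums per depth solves the program in time $2^{O(D)}\lambda^{O(1)}$.

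*Step 3: halving the error.* Let $y^*$ minimize $f$ over $Y$, and suppose that $y^*\in Y_c$. Given $y\in Y_c$ with $f(y)\le f(y^*)+\Gamma$, we find a point of $Y_c$ with error at most $\Gamma/2$.

Put $\eta=\Gamma/(2D)$. In coordinate $\ell$, start at $y_\ell$ and move outward in each direction. Divide the integers greedily into longest intervals on which $f_\ell$ lies within $\eta$ of its chord. Number the intervals $0,1,2,\ldots$ on each side, and suppose that $y^*_\ell$ lies in an interval numbered $t_\ell$.

On the segment from $y_\ell$ to $y^*_\ell$, let $\phi$ be the chord of $f_\ell$ minus $f_\ell$, interpolated linearly between integers. The function $\phi$ is concave and vanishes at both ends. Each of the first $t_\ell$ intervals, extended by one point, violates the chord condition, so $\phi$ varies by more than $\eta$ on it. These extended intervals have disjoint interiors. Writing $\bar y=(y+y^*)/2$, we obtain
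$$\eta t_\ell\le2\max\phi\le4\phi(\bar y_\ell)=2\big(f_\ell(y_\ell)+f_\ell(y^*_\ell)-2f_\ell(\bar y_\ell)\big).$$
Since $\bar y\in Y$, we have $f(\bar y)\ge f(y^*)$. Summing over $\ell$ gives $\eta\sum t_\ell\le2\Gamma$, so $\sum t_\ell\le4D$.

Thus $y^*$ lies in one of at most $2^D\binom{5D}{D}$ boxes, whose endpoints can be found by binary search. On each box, replace every $f_\ell$ by its chord and apply Step 2. The chords overestimate $f$ by at most $D\eta=\Gamma/2$. The best point found therefore has the required error.

For every nonempty $Y_c$, start from any point given by Step 2, with $\Gamma$ bounding the range of $f$. After $(\lambda D)^{O(1)}$ rounds, $\Gamma$ is smaller than the difference between any two distinct values of $f$. The best point over all $c$ is then optimal. $\square$

**Theorem 3.** *(a) A solution attaining $W(T)$ can be found in time $O(n\log n+nT)+2^{O(T)}\lambda^{O(1)}$.*

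*(b) For $0<\epsilon\le1$ there is a $(1+\epsilon,1)$-algorithm with running time*
$$O(n\log n+n/\epsilon)+2^{O(D)}\lambda^{O(1)},\qquad D=O\!\left(\frac1\epsilon\log\frac{2}{\max\{\epsilon,\,p_{\min}/T\}}\right).$$

**Proof.** (a) Take $\mathcal L=\{1,\ldots,T\}$, and let $n_\ell$ be the number of jobs of length $\ell$. Let $f_\ell(y)$ be the sum of their $n_\ell-y$ smallest penalties. This function is convex. The set $Y$ consists exactly of the count vectors that can be scheduled within $T$.

After sorting, prefix sums give the values of $f_\ell$. Apply Lemma 4 and perform the $O(mT)$ operations to obtain the schedule.

(b) We use the grid of Berndt, Deppert, Jansen, and Rohwedder (2022), with the rounded merges of Jansen (2026). Let $q=\lceil25/\epsilon\rceil$, and scale time so that $T=q^2$. The grid is $\{\mu2^k:q\le\mu<2q,\ k\ge0\}$, with $\mu$ and $k$ integers. Rounding a number of size at least $q$ up to the grid multiplies it by at most $1+1/q$.

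Let $\ell_{\max}$ be $q^2+21q$ rounded up, so $\ell_{\max}\le q^2+24q$. Let $\mathcal L$ consist of $q$ and the grid points between $p_{\min}$ and $\ell_{\max}$. Its size is as stated.

Round up the jobs longer than $q$, and define $f_\ell$ for $\ell>q$ as in (a). Call the other jobs *short*. Lay them along a line in nonincreasing order of $w_j/p_j$. Let $f_q(y)$ be the penalty of the part of the line beyond position $yq$, charging a divided job proportionally. This function is convex. Let $n_q$ be the total length of the short jobs divided by $q$, rounded up.

Any $y\in Y$ yields a solution as follows. Each piece of length $\ell>q$ receives a job of rounded length $\ell$, with the largest penalties taken first. A machine with $t$ pieces of length $q$ receives the short jobs that start in the next segment of length $tq$ on the line. The penalty is at most $f(y)$, and each load is at most $\ell_{\max}+q\le(1+\epsilon)T$. Building this solution takes $O(n/\epsilon)$ time.

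It remains to show that $\min_Yf\le W(T)$. Consider a nonempty machine in a solution attaining $W(T)$. Round up its long jobs, and cover its short jobs by pieces of length $q$. The resulting pieces have total length $\Sigma\le q^2+2q$.

Two pieces with the same $k$ and the same parity of $\mu$ merge exactly into a grid length. After all such merges, at most two pieces remain for each $k$. Call their lengths $x_1\le\cdots\le x_t$. Then $t\le2\log(q+2)+2\le q$, and $x_1+\cdots+x_i\le8x_i$ for every $i$. Merge these pieces in order, rounding up each time. The final length is at most
$$\sum_{i}x_i\Big(1+\frac1q\Big)^{t-i+1}\le\Sigma+\frac2q\sum_i(x_1+\cdots+x_i)\le\Big(1+\frac{16}q\Big)\Sigma\le q^2+20q .$$
So we can cut this length and a spare piece of length $q$ from $\ell_{\max}$, discard the spare piece, and reverse the merges.

Do this on every machine, and discard any pieces of length $q$ in excess of $n_q$. We obtain $y\in Y$ with $f(y)\le W(T)$; for the short jobs this uses the optimality of the ratio order in the fractional knapsack problem. Lemma 4 completes the proof. $\square$

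For polynomially bounded data, Theorem 3(b) runs in $O(n\log n)$ time with $\epsilon=O(\log\log n/\log n)$. If all $p_j\ge T/1445$, it does so with $\epsilon=O(1/\log n)$, which matches Corollary 1. We finally return to the original objective.

**Corollary 2.** *Let the processing times be integers and the penalties rational. Problem $P|rej|C_{\max}+\sum w_j$ can be solved exactly in time $2^{O(Z^*)}$ times a polynomial in the input length. Under ETH, the factor $2^{O(Z^*)}$ cannot be replaced by $2^{\delta Z^*}$. Unless NP $\subseteq$ coNP/poly, deciding whether $Z^*\le K$ has no polynomial kernel in $\lceil K\rceil$.*

**Proof.** Clear the denominators of the penalties, and compute $T+W(T)$ in the original units for $T=0,1,2,\ldots$. Stop once $T$ is at least the best value found. This happens by $T=\lceil Z^*\rceil$.

For the lower bounds, take an instance from Theorem 1. Multiply its penalties by a rational $\theta>0$ that makes their sum less than 1. Add one machine, and one job of length $T$ and penalty $T+1$.

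A solution that rejects the new job, or has makespan above $T$, costs at least $T+1$. In every other solution the new job fills one machine. Hence $Z^*=T+\theta W(T)<T+1$. Parts (a) and (c) of Theorem 2 now apply. $\square$

## 5. Conclusion

For polynomially bounded data, the penalty factor in the heuristic of Ou et al. (2015) can be lowered to 1 and the makespan factor to $1+O(\log\log n/\log n)$, still in $O(n\log n)$ time. Under ETH, no polynomial running time brings the makespan factor down to $1+o(1/\log n)$ with an optimal penalty. The reason is that the penalties of a single job length can store a table with exponentially many entries.

One gap remains. When very short jobs are present, our exponents are $\Omega(1/\epsilon)$ and $O(\epsilon^{-1}\log\epsilon^{-1})$. It would be interesting to know whether the logarithm can be removed while the penalty stays optimal.
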